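\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bW{{\bf W}}
\def\bP{{\bf P}}
\def\bb{{\bf b}}
\def\cN{{\cal N}}
\def\cR{{\cal R}}
\def\cD{{\cal D}}
\newcommand{\pair}[2]{\langle #1,#2\rangle_\rho}

\begin{document}
\title{\bf A Sharp One-Sided Criterion for Convergence of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang proved that a ReLU network of fixed width converges pointwise with increasing depth if its biases, and the differences between its weight matrices and the identity, are absolutely summable. We replace this hypothesis by a one-sided, quadratic one. For this purpose we attach to a real sequence its rises, the successive gains in the largest sum that can be collected on $1,2,3,\dots$ intervals. Absolute summability makes the rises of every weight and bias summable. We prove that square summability is enough. More generally, it is enough that the rises tend to zero and that their products along consecutive connections be summable. No lower bound on the parameters is needed, so the product of the weight matrices may diverge and the limit function may be discontinuous. The criterion is exact: for every width and every prescribed family of bounds on the rises, it holds if and only if all networks within those bounds converge. We also characterize convergence for two classes of fixed weight sequences, and obtain uniform and Sobolev convergence when the weight perturbations have bounded partial sums.
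\end{abstract}

\section{Introduction}

Neural networks with hundreds of layers have been in common use since the introduction of residual networks \cite{He}. If such networks are regarded as expansions of functions, one would like convergence tests in terms of their parameters, comparable to the tests available for series. This paper provides such a test for networks with the ReLU activation function and shows that it cannot be relaxed.

We first review what is known. Xu and Zhang \cite[Theorem 5.1]{XZ} proved that a ReLU network of fixed width, with weight matrices $\bW_n$ and bias vectors $\bb_n$, converges pointwise if
\begin{equation}\label{XZ}
\sum_{n\ge2}\|\bW_n-I\|<\infty\quad\mbox{and}\quad\sum_{n\ge1}\|\bb_n\|<\infty .
\end{equation}
Their approach was carried over to convolutional networks in \cite{XZcnn} and to residual networks by Huang and Zhang \cite{HZ}. Huang, Xu and Zhang \cite{HXZ} showed that (\ref{XZ}) also suffices for the leaky ReLU. Uniform convergence was obtained in \cite{HXZ,XZunif} in a different regime, where the parameters converge and the layers are eventually strict contractions. The recent criterion of Shu, Jia, Meng and Xu \cite{Shu} for general Lipschitz blocks asks that the blocks eventually have Lipschitz number at most one and differ from a generalized projection by summable errors. These results measure a layer by a norm, so they use neither the signs of the parameters nor cancellation between layers.

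Our criterion uses both. For a real sequence $a$, let $M_k(a)$ be the supremum of the sums of $a$ over unions of at most $k$ intervals, and call $\rho_k(a):=M_k(a)-M_{k-1}(a)$ the $k$-th {\it rise} of $a$. Let $p^{ij}$ be the sequence of $(i,j)$ entries of $\bW_n-I$, and $p^{i0}$ that of the $i$-th entries of $\bb_n$. We prove in Theorem \ref{main} that the network converges pointwise if
$$
\rho_k(p^{ij})\to0\ \mbox{ for all }i,j,\qquad
\sum_k\rho_k(p^{ij})\rho_k(p^{jl})<\infty\ \mbox{ unless }i=j=l .
$$
The rises of a sequence add up to the sum of its positive terms. Thus (\ref{XZ}) places them in $\ell^1$, whereas $\ell^2$ is now sufficient. Oscillating or random parameters may decay like $n^{-\gamma}$ with $\gamma>1/2$ instead of $\gamma>1$, and any parameter may then be decreased by an arbitrary amount. Theorem \ref{sharp} shows that none of the displayed requirements can be weakened, at any width. They are not necessary for every individual network, as the contractive regime shows. For two classes of fixed weight sequences, however, Theorem \ref{fixed} shows that the rises decide exactly whether the network converges for all biases of a given class.

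Several ideas used here have antecedents. Bayer, Friz and Tapia \cite{BFT} estimated the stability of residual networks with smooth nonlinearities through the $p$-variation of their weights. Our basic inequality, Theorem \ref{product}, is a one-sided relative of Young's inequality for Stieltjes integrals \cite{Young}; see \cite{Loch,Yang} for other refinements. It is proved by trimming the peaks of a path, a device that Picard \cite{Picard} applied to Young integration. Convergence of nonnegative sequences under one-sided recursive inequalities goes back at least to Robbins and Siegmund \cite{RS}, and \cite[Lemma 1]{AFM} allows a conditionally convergent additive error. In our problem the non-summable coefficients multiply the unknown vector, which is the source of the quadratic condition.

The paper proceeds as follows. Section 2 fixes the setting, and Section 3 develops the properties of rises. Section 4 contains the convergence theorem. Section 5 applies it to infinite products of matrices and to stronger modes of convergence. The converse results are proved in Section 6.

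\section{Deep ReLU Networks and Subtrajectories}

Let $\sigma(t):=t^+=\max(t,0)$ act on vectors componentwise, and put $t^-:=(-t)^+$. Given $\bW_1\in\bR^{m\times d}$, $\bW_n\in\bR^{m\times m}$ for $n\ge2$, and $\bb_n\in\bR^m$, the ReLU network of width $m$ is
$$
\cN_0(x):=x,\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bb_n),\qquad x\in[0,1]^d .
$$
Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. In a product of matrices, factors with larger index stand on the left. Constants denoted by $C$ may change from line to line.

Write $\bP_n:=\bW_n-I$. The {\it parameter sequences} $p^{ij}=(p^{ij}_n)_{n\ge2}$ are defined by
$$
p_n^{ij}:=(\bP_n)_{ij},\qquad p_n^{i0}:=(\bb_n)_i,\qquad 1\le i,j\le m .
$$
Our proof uses only an upper bound for each layer, which leads to the following notion.

\begin{definition}{\bf (Subtrajectory)}
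A subtrajectory is a sequence of vectors $z_n=(z_n^1,\dots,z_n^m)\ge0$, $n\ge1$, such that, with the convention $z_n^0:=1$,
\begin{equation}\label{sub}
z_n^i\le\Bigl(z_{n-1}^i+\sum_{j=0}^mp_n^{ij}z_{n-1}^j\Bigr)^+,\qquad 1\le i\le m,\quad n\ge2 .
\end{equation}
\end{definition}

For each input $x$, the sequence $\cN_n(x)$ is a subtrajectory for which equality holds.

\section{Rises of Sequences}

In this section we define rises and show how they behave under the two operations of a layer: taking a positive part, and multiplying by a nonnegative sequence. Intervals are intervals of integers, and sequences are indexed by intervals. We write $\Delta u_n:=u_n-u_{n-1}$ wherever both terms are defined, $a|_N:=(a_n)_{n>N}$, and $au$ for the termwise product.

\begin{definition}{\bf (Maximal sums)}
A $k$-set is a union of at most $k$ finite intervals, possibly empty. For a real sequence $a=(a_n)_{n\in J}$ and $k\ge0$, let
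$$
M_k(a):=\sup\Bigl\{\sum_{n\in F}a_n:\ F\subseteq J\mbox{ is a $k$-set}\Bigr\}.
$$
\end{definition}

As a function of $a$, $M_k$ is monotone, subadditive and positively homogeneous. As a function of $k$, it starts at $M_0=0$, increases to $\sum a_n^+$, and satisfies $M_{k+l}\le M_k+M_l$. A nonempty $k$-set is an interval with a $(k-1)$-set removed, so
\begin{equation}\label{flip}
M_k(-a)\le M_1(-a)+M_k(a).
\end{equation}
If $u\ge0$ is indexed by $[s,t]$ and $\bar u$ is its extension by zero to $\bZ$, then
\begin{equation}\label{extend}
M_k(\Delta\bar u)\le u_s+M_k(\Delta u).
\end{equation}
Finally, the indicator of an $r$-set $E$ satisfies
\begin{equation}\label{indicator}
M_k(\pm\Delta1_E)\le\min(k,r).
\end{equation}

The positive part is handled by the last-zero argument familiar from Lindley's recursion \cite{Lindley}.

\begin{lemma}\label{relu}
If $z_s,\dots,z_t\ge0$ and $z_n\le(z_{n-1}+g_n)^+$ for $s<n\le t$, then $M_k(\Delta z)\le M_k(g)$ for all $k$.
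\end{lemma}
\begin{proof}
Given $(\mu,\nu]\subseteq(s,t]$, let $\tau$ be the last index in $(\mu,\nu]$ at which $z$ vanishes, or $\tau:=\mu$ if there is none. For $\tau<n\le\nu$ we have $z_n>0$, hence $z_n\le z_{n-1}+g_n$. Since $z_\tau\le z_\mu$, we get $z_\nu-z_\mu\le\sum_{\tau<n\le\nu}g_n$. Apply this to each component of a $k$-set.
\end{proof}

We next decompose a nonnegative sequence by lowering all its peaks at the same speed. This is a discrete form of the trimming in \cite{Picard}.

\begin{lemma}\label{trim}
Let $u\ge0$ be finitely supported on $\bZ$. There are finitely many numbers $\lambda_l>0$, integers $k_l\ge1$ and $k_l$-sets $E_l$ such that
$$
u=\sum_l\lambda_l1_{E_l}\qquad\mbox{and}\qquad M_k(\Delta u)=\sum_l\lambda_l\min(k,k_l)\quad\mbox{for all }k .
$$
\end{lemma}
\begin{proof}
We use induction on the number of nonzero terms of $\Delta u$, the case $u=0$ being trivial. Group these terms into maximal runs of equal sign. The first run is positive and the last is negative. Let $U_1<V_1<\dots<U_r<V_r$ be the smallest intervals containing the successive runs, and put
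$$
s_i:=\max U_i,\quad t_i:=\min V_i,\quad E:=\bigcup_{i=1}^r[s_i,t_i),\quad
\lambda:=\min_i\min(\Delta u_{s_i},-\Delta u_{t_i})>0 .
$$
Let $v:=u-\lambda1_E$. On $[s_i,t_i)$ we have $u=u_{s_i}\ge\Delta u_{s_i}\ge\lambda$, so $v\ge0$. The sequence $\Delta v$ arises from $\Delta u$ by subtracting $\lambda$ at each $s_i$ and adding $\lambda$ at each $t_i$. It therefore has fewer nonzero terms, is nonnegative on each $U_i$, and is nonpositive elsewhere. It remains to prove that
\begin{equation}\label{step}
M_k(\Delta u)=M_k(\Delta v)+\lambda\min(k,r).
\end{equation}
The inequality $\le$ follows from (\ref{indicator}).

For the reverse inequality, call $[\min U_i,\max U_j]$, $i\le j$, a full interval. Take a $k$-set $F$ attaining $M_k(\Delta v)$. Adjoin every $U_i$ that meets $F$. Then shrink each component to the smallest interval containing the $U_i$ that lie in it, discarding it if there are none. The sum of $\Delta v$ does not decrease, and $F$ now consists of $h\le\min(k,r)$ disjoint full intervals.

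If $h<\min(k,r)$, then either some $U_i$ is disjoint from $F$, and we adjoin it, or some component contains both $U_i$ and $U_{i+1}$, and we delete the indices between them. Either operation raises $h$ by one without decreasing the sum. We may thus assume $h=\min(k,r)$. A full interval contains one more of the points $s_i$ than of the points $t_i$. Hence the sum of $\Delta u$ over $F$ is $M_k(\Delta v)+\lambda h$, which proves (\ref{step}).
\end{proof}

The following fact is known in the study of maximum-scoring segments; compare \cite{Csuros}.

\begin{proposition}
If $M_1(a)<\infty$, then $k\mapsto M_k(a)$ is concave.
\end{proposition}
\begin{proof}
Concavity passes to limits, so we may assume that $a$ is indexed by a finite interval $(s,t]$. Put $u_s:=0$ and $u_n:=(u_{n-1}+a_n)^+$. Then $a\le\Delta u$, and (\ref{extend}) and Lemma \ref{relu} give
$M_k(a)\le M_k(\Delta\bar u)\le M_k(\Delta u)\le M_k(a)$.
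By Lemma \ref{trim}, $M_k(\Delta\bar u)$ is concave in $k$.
\end{proof}

\begin{definition}{\bf (Rises)}
If $M_1(a)<\infty$, the rises of $a$ form the nonnegative nonincreasing sequence $\rho(a)$ given by $\rho_k(a):=M_k(a)-M_{k-1}(a)$, $k\ge1$. We write $a\in\cR_q$, $1\le q<\infty$, if $\rho(a)\in\ell^q$, and $a\in\cR_\infty$ if $\rho_k(a)\to0$. For two sequences with finite $M_1$, we put
$$
\pair ac:=\sum_{k\ge1}\rho_k(a)\rho_k(c)\in[0,\infty].
$$
\end{definition}

A finitely supported sequence has only finitely many nonzero rises. We say that a sequence $\gamma\ge0$ {\it majorizes the rises} of $a$ if $M_k(a)\le\gamma_1+\dots+\gamma_k$ for all $k$. We write $a\preceq c$ if $M_k(a)\le C(1+M_k(c))<\infty$ for all $k$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] If $\gamma$ majorizes the rises of $a$, then $\sum\xi_k\rho_k(a)\le\sum\xi_k\gamma_k$ for every nonincreasing $\xi\ge0$. Moreover, $a\in\cR_q$ if $\gamma\in\ell^q$ with $q<\infty$, and $a\in\cR_\infty$ if $\gamma_k\to0$.
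\item[(ii)] Let $a\preceq c$. Then $c\in\cR_q$ implies $a\in\cR_q$ for $1\le q\le\infty$, and $\pair cf<\infty$ implies $\pair af<\infty$.
\item[(iii)] A sequence $a=(a_n)_{n\ge n_0}$ belongs to $\cR_\infty$ if and only if $M_1(a|_N)\to0$ as $N\to\infty$. If $a,c$ are two such sequences and $\pair ac<\infty$, then $\pair{a|_N}{c|_N}\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion of (i) is Hardy's lemma and follows from
$$
\sum_{k\le K}\xi_k\rho_k(a)=\sum_{k<K}(\xi_k-\xi_{k+1})M_k(a)+\xi_KM_K(a).
$$
Taking $\xi_k=\rho_k(a)^{q-1}$ for $k\le K$ and zero otherwise, we get $\|\rho(a)\|_q\le\|\gamma\|_q$ from H\"older's inequality. The last assertion follows from $\rho_k(a)\le M_k(a)/k$. For (ii), apply (i) with $\gamma=C\rho(c)+(C,0,0,\dots)$.

If $M_1(a|_N)>\varepsilon$ for all $N$, there are infinitely many disjoint intervals with sums exceeding $\varepsilon$. Then $M_k(a)\ge k\varepsilon$, so $a\notin\cR_\infty$. The converse follows from $M_k(a)\le\sum_{n\le N}|a_n|+kM_1(a|_N)$. Finally, by (i),
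$$
\pair{a|_N}{c|_N}\le\pair{a|_N}c=\sum_k(\rho_k(c)-\rho_{k+1}(c))M_k(a|_N).
$$
As $M_k(a|_N)\le\min(M_k(a),kM_1(a|_N))$, this tends to zero by dominated convergence.
\end{proof}

We can now prove the inequality on which the paper rests.

\begin{theorem}\label{product}
If $M_1(a)<\infty$ and $u\ge0$ is finitely supported on $\bZ$, then
$$
M_k(au)\le(\max u)\,M_k(a)+\pair a{\Delta u}\qquad\mbox{for all }k .
$$
\end{theorem}
\begin{proof}
In the decomposition of Lemma \ref{trim}, $\rho_j(\Delta u)=\sum_{l:k_l\ge j}\lambda_l$ and $\sum_l\lambda_l=M_1(\Delta u)=\max u$. Let $F$ be a $k$-set. Each component of $F\cap E_l$ begins where a component of $F$ or of $E_l$ begins, so $F\cap E_l$ is a $(k+k_l)$-set. Therefore
$$
\sum_{n\in F}a_nu_n=\sum_l\lambda_l\sum_{n\in F\cap E_l}a_n
\le\sum_l\lambda_l\bigl(M_k(a)+M_{k_l}(a)\bigr)
=(\max u)M_k(a)+\sum_j\rho_j(a)\sum_{l:k_l\ge j}\lambda_l ,
$$
and the last sum is $\pair a{\Delta u}$.
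\end{proof}

\begin{corollary}\label{mult}
Let $a$ and $u$ be indexed by $n\ge n_0$, with $M_1(a)<\infty$ and $u$ nonnegative and bounded. If $\gamma$ majorizes the rises of $\Delta u$ and $\sum\rho_k(a)\gamma_k<\infty$, then $au\preceq a$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{product} to $u1_{[n_0,t]}$, use (\ref{extend}) and Lemma \ref{basic}(i), and let $t\to\infty$. This gives
$M_k(au)\le(\sup u)M_k(a)+u_{n_0}\rho_1(a)+\sum_j\rho_j(a)\gamma_j$.
\end{proof}

\section{Sufficient Conditions for Convergence}

In this section we prove convergence under the following condition, in which $1\le i,j\le m$ and $0\le l\le m$:
\begin{equation}\label{C}
p^{il}\in\cR_\infty\ \mbox{ for all }i,l,\qquad\pair{p^{ij}}{p^{jl}}<\infty\ \mbox{ unless }i=j=l .
\end{equation}
We begin with weight matrices that have unit diagonal.

\begin{lemma}\label{zerodiag}
If (\ref{C}) holds and $p^{ii}=0$ for all $i$, then every subtrajectory converges, and $\sup_n\|z_n\|\le C(1+\|z_1\|)$ with $C$ depending only on the parameters.
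\end{lemma}
\begin{proof}
For $N\ge1$, write $a^{il}:=p^{il}|_N$ and
$$
\varepsilon_N:=\sum_{i,l}\rho_1(a^{il})+\sum_{i,j,l}\pair{a^{ij}}{a^{jl}} .
$$
By Lemma \ref{basic}(iii), $\varepsilon_N\to0$. Fix $N$ with $\varepsilon_N\le1/6$, and fix $t>N$. For $1\le j\le m$, let $u_n^j:=z_{n-1}^j$ if $N<n\le t$ and $u_n^j:=0$ otherwise. Introduce the finite quantities
$$
X:=\max\{z_n^l:\ N\le n\le t,\ 0\le l\le m\}\ge1,\qquad Y:=\sum_{i,j=1}^m\pair{a^{ij}}{\Delta u^j}.
$$
By (\ref{sub}), Lemma \ref{relu} applies to $z^i$ on $[N,t]$ with $g=a^{i0}+\sum_{j=1}^ma^{ij}u^j$. Together with Theorem \ref{product}, it yields
\begin{equation}\label{key}
M_k\bigl((\Delta z_n^i)_{N<n\le t}\bigr)\le Y+X\sum_{l=0}^mM_k(a^{il}).
\end{equation}
By (\ref{extend}), it follows that $M_k(\Delta u^j)\le X+Y+X\sum_lM_k(a^{jl})$. Lemma \ref{basic}(i) with $\xi=\rho(a^{ij})$ now gives
$$
\pair{a^{ij}}{\Delta u^j}\le(X+Y)\rho_1(a^{ij})+X\sum_{l=0}^m\pair{a^{ij}}{a^{jl}} .
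$$
Summing over $i,j$, we obtain $Y\le\varepsilon_N(X+Y)$, and hence $Y\le2\varepsilon_NX$.

The case $k=1$ of (\ref{key}) then shows that $z_n^i-z_N^i\le3\varepsilon_NX\le X/2$ for $N\le n\le t$. Thus $X\le2(1+\|z_N\|)$. Since $t$ was arbitrary,
\begin{equation}\label{almost}
z_n^i\le z_N^i+6\varepsilon_N(1+\|z_N\|)\qquad\mbox{for all }n\ge N .
\end{equation}
One fixed choice of $N$ gives the asserted bound, because $\|z_n\|\le\|\bW_n\|\|z_{n-1}\|+\|\bb_n\|$ for the finitely many earlier layers. Letting first $n$ and then $N$ tend to infinity in (\ref{almost}), we find $\limsup_nz_n^i\le\liminf_Nz_N^i$. So $z_n$ converges.
\end{proof}

A rescaling of the neurons removes the diagonal and gives our main result.

\begin{theorem}\label{main}
If (\ref{C}) holds, then the ReLU networks $\cN_n$ converge pointwise on $[0,1]^d$. More generally, every subtrajectory converges and satisfies $\sup_n\|z_n\|\le C(1+\|z_1\|)$, where $C$ depends only on the parameters.
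\end{theorem}
\begin{proof}
Put $p^{00}:=0$. For $0\le i\le m$, let $w_1^i:=0$ and $w_n^i:=(w_{n-1}^i+p_n^{ii})^+$. Lemma \ref{relu} gives
$$
M_k(\Delta w^i)\le M_k(p^{ii}),\qquad0\le w_n^i\le w_N^i+M_1(p^{ii}|_N)\quad(n\ge N).
$$
Hence $w^i$ is bounded by $M_1(p^{ii})$, and it converges by Lemma \ref{basic}(iii). By (\ref{flip}), also $M_k(-\Delta w^i)\le2M_k(p^{ii})$.

Since $1+p_n^{ii}\le\exp(\Delta w_n^i)$, multiplying (\ref{sub}) by $\exp(-w_n^i)$ shows that $y_n^i:=\exp(-w_n^i)z_n^i$ is a subtrajectory for the parameters
$$
\tilde p^{ii}:=0,\qquad\tilde p^{ij}:=p^{ij}u^{ij}\quad(j\ne i,\ 0\le j\le m),\qquad\mbox{where }\ u_n^{ij}:=\exp(w_{n-1}^j-w_n^i).
$$
The sequence $u^{ij}$ is bounded, and for $s<t$,
$$
u_t^{ij}-u_s^{ij}\le C\bigl[(w_{t-1}^j-w_{s-1}^j)^++(w_s^i-w_t^i)^+\bigr].
$$
Therefore $C(\rho(p^{ii})+\rho(p^{jj}))$ majorizes the rises of $\Delta u^{ij}$. For $j\ne i$, both $\pair{p^{ii}}{p^{ij}}$ and $\pair{p^{ij}}{p^{jj}}$ are finite by (\ref{C}), so Corollary \ref{mult} gives $\tilde p^{ij}\preceq p^{ij}$. By Lemma \ref{basic}(ii), the new parameters satisfy (\ref{C}), and Lemma \ref{zerodiag} applies to $y_n$. Its conclusions pass to $z_n$ because each $w^i$ converges.
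\end{proof}

Condition (\ref{C}) holds whenever all parameter sequences lie in $\cR_2$, and (\ref{XZ}) places them in $\cR_1$. Hence Theorem \ref{main} contains \cite[Theorem 5.1]{XZ}. By Lemma \ref{basic}(ii), condition (\ref{C}) also survives any decrease of the parameters. Here are two tests that do not mention rises.

\begin{corollary}\label{tests}
\begin{enumerate}
\item {\bf (Oscillating parameters)} Suppose that $\bW_n\le I+s_nG_n$ and $\bb_n\le t_ng_n$ for $n\ge2$, where $s_n,t_n$ decrease to zero and the matrices $G_n$ and vectors $g_n$ have bounded partial sums. If $\sum s_n(s_n+t_n)<\infty$, then (\ref{C}) holds.
\item {\bf (Random parameters)} Suppose that each parameter sequence is bounded above termwise by a random sequence $\eta$ with $\mathbb E\eta_n\eta_{n'}=0$ for $n\ne n'$ and $\mathbb E\eta_n^2=O(n^{-1-\delta})$ for some $\delta>0$. Then (\ref{C}) holds almost surely.
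\end{enumerate}
\end{corollary}
\begin{proof}
By Abel summation, the sum of an entry of $s_nG_n$ over an interval starting at $\nu$ is at most $Cs_\nu$. Disjoint intervals start at different indices, so $(Cs_{k+1})_{k\ge1}$ majorizes the rises of $p^{ij}$ for $j\ge1$. Likewise $(Ct_{k+1})_{k\ge1}$ majorizes those of $p^{i0}$. Two applications of Lemma \ref{basic}(i) prove the first claim.

For the second, we use the dyadic argument of Rademacher and Menshov. For $r\ge1$ and $0\le h\le r$, split $[2^r,2^{r+1})$ into intervals $J$ of length $2^h$. Let $\gamma^{r,h}$ list the numbers $|\sum_{n\in J}\eta_n|$ in decreasing order, followed by zeros. A $k$-set is a disjoint union of such intervals, with at most $2k$ for each pair $(r,h)$. Hence $\gamma:=2\sum_{r,h}\gamma^{r,h}$ majorizes the rises of $\eta$. Orthogonality gives $\mathbb E\|\gamma^{r,h}\|_2^2\le C2^{-r\delta}$, so $\mathbb E\|\gamma\|_2\le C\sum_r(r+1)2^{-r\delta/2}<\infty$. Thus almost surely every parameter sequence lies in $\cR_2$.
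\end{proof}

The theorem also admits limits of a new kind. Take $d=1$, $m=2$, and
\begin{equation}\label{example}
\cN_1(x)=\bigl(1,(x-\tfrac12)^+\bigr),\qquad\bW_n=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\quad\bb_n=0\quad(n\ge2).
\end{equation}
All rises vanish, although $\bW_n\not\to I$ and the products of the $\bW_n$ are unbounded. The first component of $\cN_n$ tends to the indicator of $[0,1/2]$. No such limit is possible under (\ref{XZ}), which makes the $\cN_n$ uniformly Lipschitz.

\section{Infinite Products of Matrices and Uniform Convergence}

Xu and Zhang \cite[Section 4]{XZ} asked when $\prod I_n\bW_n$ converges for all diagonal matrices $I_n$ with entries in $\{0,1\}$, and showed that $\sum\|\bP_n\|<\infty$ suffices. In this section we weaken that hypothesis and deduce stronger modes of convergence. In view of (\ref{example}), some lower bound on the weights is now needed. Let $\cD$ be the set of diagonal $m\times m$ matrices with entries in $[0,1]$.

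\begin{lemma}\label{masked}
Suppose that (\ref{C}) holds and that $\bP_n$ and $\bb_n$ have bounded partial sums. For all $D_n\in\cD$ and $v_1\in\bR^m$, the sequence $v_n:=D_n(\bW_nv_{n-1}+\bb_n)$ converges, and $\|v_n\|\le C(1+\|v_1\|)$ with $C$ depending only on the weights and biases.
\end{lemma}
\begin{proof}
The partial sums $S_n$ of $p^{ii}$ are bounded and satisfy $S_n\le S_N+M_1(p^{ii}|_N)$ for $n\ge N$. They therefore converge, and $p_n^{ii}\to0$. Let $V_n$ be $\bW_n$ minus the positive part of its diagonal. Then $V_n$ agrees with $\bP_n$ off the diagonal, and its diagonal vanishes for large $n$. For every vector $v$ we have $\pm\bW_nv\le\bW_nv^\pm-V_nv^\mp$. Hence $(v_n^+,v_n^-)$ is a subtrajectory of the network of width $2m$ with weights and biases
$$
\begin{pmatrix}\bW_n&-V_n\\-V_n&\bW_n\end{pmatrix},\qquad\begin{pmatrix}\bb_n\\-\bb_n\end{pmatrix}.
$$
This network has two copies of each neuron. The parameter sequences joining the two copies of one neuron are finitely supported. Every other parameter sequence is the corresponding $\pm p^{ij}$, and $-p^{ij}\preceq p^{ij}$ by (\ref{flip}). By Lemma \ref{basic}(ii), the doubled network satisfies (\ref{C}), so Theorem \ref{main} applies.
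\end{proof}

\begin{theorem}\label{uniform}
Suppose that (\ref{C}) holds and that the $\bP_n$ have bounded partial sums.
\begin{enumerate}
\item The product $\prod_{n=2}^\infty D_n\bW_n$ converges for all $D_n\in\cD$, and its partial products are bounded independently of the $D_n$.
\item The ReLU networks $\cN_n$ converge to a Lipschitz function, uniformly on $[0,1]^d$ and in the Sobolev space $W^{1,q}((0,1)^d,\bR^m)$ for every $1\le q<\infty$.
\item If the $\bb_n$ also have bounded partial sums, the networks converge pointwise when $\sigma$ is replaced by any function $\phi$ such that $\phi(t)$ lies between $0$ and $t$ for all $t\in\bR$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Lemma \ref{masked} with the biases set to zero. Next, $\sigma(v)-\sigma(v')=D(v-v')$ for some $D\in\cD$ depending on $v,v'$. So by the first claim the $\cN_n$ have a common Lipschitz constant, and their pointwise convergence is uniform.

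For each $n$, the inputs with a given pattern of active neurons in the first $n$ layers form a convex set on which $\cN_n$ is affine. Outside the boundaries of these countably many sets, and thus almost everywhere, the Jacobian of $\cN_n$ at $x$ is $\prod_{i=1}^nI_i(x)\bW_i$, where $I_i(x)\in\cD$ marks the active neurons of layer $i$ (compare \cite[Theorem 3.4]{XZ}). By the first claim the Jacobians converge boundedly, and hence in $L^q$.

The third claim follows from Lemma \ref{masked}, since $\phi(v)=Dv$ for some $D\in\cD$ depending on $v$.
\end{proof}

The third part covers the leaky ReLU, and so contains \cite[Theorem 2.2]{HXZ}. It also covers $\tanh$, GELU and SiLU.

\section{Necessary and Sufficient Conditions}

In this section we show that (\ref{C}) is exact. We first prescribe an arbitrary bound for the rises of each parameter sequence.

\begin{theorem}\label{sharp}
Let $m,d\ge1$, and let $\alpha^{il}$, $1\le i\le m$, $0\le l\le m$, be nonnegative nonincreasing sequences. The following are equivalent.
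\begin{enumerate}
\item[(a)] Every ReLU network of width $m$ with $\rho_k(p^{il})\le\alpha_k^{il}$ for all $i,l,k$ converges pointwise.
\item[(b)] Every $\alpha^{il}$ tends to zero, and $\sum_k\alpha_k^{ij}\alpha_k^{jl}<\infty$ unless $i=j=l$.
\end{enumerate}
If (b) fails, one of these networks diverges at every input.
\end{theorem}
\begin{proof}
Theorem \ref{main} shows that (b) implies (a). Suppose that (b) fails. We take $\bW_1=0$, so that the state $z=\cN_n(x)$ does not depend on $x$. Through $\bb_1$ we let all its coordinates start at $1$, unless stated otherwise.

The remaining layers are grouped into cycles $k=1,2,\dots$. In cycle $k$, put $h:=2^k$. For $|c|\le1/2$, the {\it pulse} $(i,j;c)$ consists of $h$ layers in which $p_n^{ij}=c/h$ and all other parameters vanish. It changes only $z^i$, replacing it by $(z^i+cz^j)^+$ if $i\ne j$ and by $(1+c/h)^hz^i$ if $i=j$. For $0\le c\le1/2$, Bernoulli's inequality shows that $\mu_\pm(c):=(1\pm c/h)^h$ satisfy
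$$
\mu_+\ge1+c,\qquad\mu_-\ge\tfrac12,\qquad1-2^{-k}\le\mu_+\mu_-\le1 .
$$
Let $\kappa:=\prod_{k\ge1}(1-2^{-k})>0$.

Suppose that a parameter sequence receives pulses of sizes $c_1,-c_1,c_2,-c_2,\dots$, where $c_k\ge0$ is nonincreasing. Its partial sums are nonnegative and return to zero after each pair. The sum over an interval is therefore at most the part of a single positive pulse that lies in the interval. Hence $M_k=c_1+\dots+c_k$, and the rises are exactly the $c_k$.

If some $\alpha^{il}$ does not tend to zero, choose $0<c\le1/2$ with $c\le\inf_k\alpha_k^{il}$, and let each cycle consist of $(i,l;c)$ and $(i,l;-c)$. Then $z^i\ge\kappa$ at the start of every cycle, and the first pulse raises it by at least $\kappa c$. So $z^i$ diverges.

Otherwise $\sum_k\alpha_k^{ij}\alpha_k^{jl}=\infty$ for some $(i,j)\ne(j,l)$. Put $a_k:=\min(\alpha_k^{ij},1/2)$ and $c_k:=\min(\alpha_k^{jl},1/2)$, so that $\sum a_kc_k=\infty$. Let cycle $k$ be the commutator
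$$
(j,l;c_k),\quad(i,j;a_k),\quad(j,l;-c_k),\quad(i,j;-a_k).
$$
The prescribed bounds hold. We show that $z^i$ is unbounded in each of the three possible cases, writing $z$ for the state at the start of a cycle.

{\it Case $j\notin\{i,l\}$.} Start with $z^j=0$. The first two pulses set coordinate $j$ to $c_kz^l$ and raise coordinate $i$ by $a_kc_kz^l$. Coordinate $l$ has not decreased, so the third pulse returns coordinate $j$ to zero, and the fourth has no effect. As $z^l\ge1$ throughout, $z^i$ gains at least $a_kc_k$.

{\it Case $i=j\ne l$.} Here $z^l=1$ throughout. With $\mu_\pm=\mu_\pm(a_k)$, the cycle replaces $z^i$ by
$$
\mu_-\bigl(\mu_+(z^i+c_k)-c_k\bigr)\ge(1-2^{-k})z^i+\tfrac12a_kc_k .
$$
After $K$ cycles, $z^i\ge\frac\kappa2\sum_{k\le K}a_kc_k$.

{\it Case $i\ne j=l$.} With $\mu_\pm=\mu_\pm(c_k)$, the cycle multiplies $z^j$ by $\mu_+\mu_-$, so $z^j\ge\kappa$. It raises $z^i$ by $a_k(\mu_+-\mu_+\mu_-)z^j\ge\kappa a_kc_k$.
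\end{proof}

We next fix the weights and vary only the biases. Let $q'$ denote the exponent conjugate to $q$. The biases that cause divergence come from a duality argument.

\begin{lemma}\label{dual}
Let $1\le q<\infty$ and $a=(a_n)_{n\ge N}\notin\cR_q$. There are integers $N=N_1<N_2<\cdots$ and sequences $u^{(r)}\ge0$ supported in $(N_r,N_{r+1})$ such that $\sum_na_nu_n^{(r)}=1$ for every $r$, and $\sum_r\theta_r\Delta u^{(r)}\in\cR_{q'}$ whenever all $|\theta_r|\le1$.
\end{lemma}
\begin{proof}
Given $N_r$, consider $c:=(a_n)_{N_r<n<t}$. If $\|\rho(c)\|_q$ stayed bounded as $t\to\infty$, Fatou's lemma would give $a|_{N_r}\in\cR_q$. This is impossible, because $a\preceq a|_{N_r}$. Choose $N_{r+1}:=t$ with $\|\rho(c)\|_q\ge2^r$.

Put $\xi_k^{(r)}:=\rho_k(c)^{q-1}/\|\rho(c)\|_q^q$ if $\rho_k(c)>0$, and $\xi_k^{(r)}:=0$ otherwise. This sequence is nonincreasing and finitely supported, and $\|\xi^{(r)}\|_{q'}\le2^{-r}$. Let $F_k$ be a $k$-set attaining $M_k(c)$, and set
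$$
u^{(r)}:=\sum_k(\xi_k^{(r)}-\xi_{k+1}^{(r)})1_{F_k}.
$$
Summation by parts gives $\sum_na_nu_n^{(r)}=\sum_k\xi_k^{(r)}\rho_k(c)=1$. By (\ref{indicator}), $\xi^{(r)}$ majorizes the rises of $\pm\Delta u^{(r)}$. Hence $\sum_r\xi^{(r)}$, which lies in $\ell^{q'}$ and tends to zero, majorizes the rises of $\sum_r\theta_r\Delta u^{(r)}$. Lemma \ref{basic}(i) completes the proof.
\end{proof}

\begin{theorem}\label{fixed}
Let $1\le q\le2$, and fix weight matrices that satisfy one of the following:
\begin{enumerate}
\item[(A)] every $\bW_n$, $n\ge2$, is upper triangular with unit diagonal;
\item[(B)] $\prod_{n=N}^\infty\bW_n$ converges to an invertible matrix for some $N\ge2$.
\end{enumerate}
Then $\cN_n$ converges pointwise for all biases with $p^{10},\dots,p^{m0}\in\cR_{q'}$ if and only if $p^{ij}\in\cR_q$ for all $1\le i,j\le m$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{main}, H\"older's inequality and $\cR_q\subseteq\cR_2$. For necessity, assume convergence for all the stated biases. We always choose $\bb_1$ so negative that $\cN_1=0$ on $[0,1]^d$, so that $z_n:=\cN_n(x)$ does not depend on $x$.

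Suppose that (A) holds and $p^{ij}\notin\cR_q$, so that $i<j$. Apply Lemma \ref{dual} to $p^{ij}$ with $N=2$, and let $u:=\sum_ru^{(r)}$. Set $p_n^{j0}:=u_{n+1}-u_n$ and $p_n^{i0}:=0$. Choose the other biases, layer by layer, nonpositive and so negative that their neurons stay at zero. These biases have zero rises. Then $z_n^j=u_{n+1}$ and $z_n^i\ge z_{n-1}^i+p_n^{ij}u_n$. Thus $z^i$ gains at least $1$ on each interval $(N_r,N_{r+1}]$, a contradiction.

Suppose now that (B) holds. The tails $T_n:=\prod_{j>n}\bW_j$, $n\ge N$, are invertible, tend to $I$, and satisfy $T_n=T_{n+1}\bW_{n+1}$. Increase $N$ so that $\|T_n^{-1}-I\|\le1/2$ for $n\ge N$, and put
$$
Q_n:=T_n-T_{n+1}=T_{n+1}\bP_{n+1},\qquad n\ge N .
$$

We first show that every entry of $(Q_n)$ lies in $\cR_q$. If the $(i,j)$ entry does not, apply Lemma \ref{dual} to it. With $e_j$ the $j$-th unit vector, set $S_t^{(r)}:=\sum_{N<n\le t}T_ne_j\Delta u_n^{(r)}$. The final value of this sequence is $S_\infty^{(r)}=\sum_nQ_ne_ju_n^{(r)}$, whose $i$-th coordinate is $1$. Hence $L_r:=\max_t\|S_t^{(r)}\|\ge1$. By compactness, there are a vector $v$ and indices $r_1<r_2<\cdots$ with $\|S_\infty^{(r_h)}/L_{r_h}-v\|\le2^{-h}$. Define
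$$
\bb_n:=\sum_h\frac{(-1)^h}{L_{r_h}}\Delta u_n^{(r_h)}e_j\quad(n>N),\qquad S_t:=\sum_{N<n\le t}T_n\bb_n .
$$
Because the signs alternate, $\|S_t\|$ is bounded, say by $B$. Within each chosen block, however, $S_t$ moves a distance $1$ from its starting point, so it diverges. With ${\bf 1}:=(1,\dots,1)$, the vectors
$$
y_t:=T_t^{-1}(3B{\bf 1}+S_t),\qquad t\ge N,
$$
are nonnegative and satisfy $y_t=\bW_ty_{t-1}+\bb_t$ for $t>N$. Take $\bb_n:=0$ for $1<n<N$ and $\bb_N:=y_N$. Then the biases lie in $\cR_{q'}$ and $z_t=y_t$ for $t\ge N$. This sequence diverges, a contradiction.

The $Q_n$ have bounded partial sums, so by (\ref{flip}) the entries of $(-Q_n)$ lie in $\cR_q$ as well. Let $\gamma\in\ell^q\subseteq\ell^2$ be the sum of the rise sequences of all entries of $(Q_n)$ and $(-Q_n)$. Each entry of $\pm\bP_{n+1}=\pm T_{n+1}^{-1}Q_n$ is a finite sum of products $a_nu_n$, where $a_n$ is an entry of $\pm Q_n$ and $u_n$ is the positive or negative part of an entry of $T_{n+1}^{-1}$. For $s<t$,
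$$
u_t-u_s\le\|T_{t+1}^{-1}-T_{s+1}^{-1}\|\le\frac94\Bigl\|\sum_{s<n\le t}Q_n\Bigr\| .
$$
Thus $\frac94\gamma$ majorizes the rises of $\Delta u$. Since $\sum\rho_k(a)\gamma_k\le\sum\gamma_k^2<\infty$, Corollary \ref{mult} gives $au\in\cR_q$. By Lemma \ref{basic}(i), $\cR_q$ is closed under addition, so $\pm p^{ij}\in\cR_q$.
\end{proof}

In case (B) the proof controls both signs, so for $q=1$ the condition is $\sum\|\bW_n-I\|<\infty$. The weight hypothesis in (\ref{XZ}) is therefore one endpoint of a scale of exact conditions that extends to $q=2$. For such weights we can determine all the biases that give convergence.

\begin{corollary}
If $\sum_{n\ge2}\|\bW_n-I\|<\infty$, the following are equivalent: (a) $\cN_n(x)$ converges for some $x$; (b) $\cN_n$ converges uniformly on $[0,1]^d$; (c) for each $i$,
$$
\lim_{N\to\infty}\ \sup_{t\ge s\ge N}\ \sum_{s<n\le t}(\bb_n)_i=0 .
$$
\end{corollary}
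\begin{proof}
By Lemma \ref{basic}(iii), (c) says that $p^{i0}\in\cR_\infty$. The other parameter sequences lie in $\cR_1$, so (\ref{C}) holds and Theorem \ref{uniform} gives (b). Clearly (b) implies (a). If $z_n=\cN_n(x)$ converges, then (c) follows from
$\sum_{s<n\le t}\bb_n\le z_t-z_s-\sum_{s<n\le t}\bP_nz_{n-1}$.
\end{proof}

We close with an interpretation for residual networks. A layer $z\mapsto\sigma(z+\bP_nz+\bb_n)$ is a residual unit with an affine residual, and (\ref{XZ}) was read in \cite{XZ} as support for keeping deep residuals small. Our results show which kind of smallness matters. Decreasing a weight or a bias never violates (\ref{C}), however large the decrease. What has to be controlled is the upward oscillation of the accumulated parameters, through the product of these oscillations along two consecutive connections.

\end{document}
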